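\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true,citecolor=magenta,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\hit}{hit}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\osc}{osc}
\newcommand{\dif}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Haus}{\mathscr H}
\newcommand{\A}{\mathcal A}

\begin{document}

\title[Polar sets of kinetic Brownian motion]{Polar sets of kinetic Brownian motion\\ and of kinetic Dyson Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Borel sets that the position of a kinetic Brownian motion avoids, in dimension $n\geq2$. They are described by an explicit potential criterion, which involves neither the Riemannian metric nor the (non-zero) intensity of the noise. A set of $\sigma$-finite $(n-1)$-dimensional measure is avoided if and only if it is purely unrectifiable, that is, missed by almost every straight line. For general sets the comparison with lines fails in both directions, and one avoided set meets every arc of class $\mathcal C^{1,\beta}$, $\beta>1/2$. The avoided sets are preserved by all $\mathcal C^{1,\alpha}$ diffeomorphisms if and only if $\alpha\geq1/2$. Inside the open Weyl chamber, the eigenvalues of a kinetic Brownian motion of $d\times d$ Hermitian matrices, $d\geq2$, avoid the same sets as a kinetic Brownian motion in $\R^d$.
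\end{abstract}

\maketitle

\section{Introduction}

A Borel subset of $\R^n$ is avoided by Brownian motion exactly when it has zero capacity, a fact that goes back to Kakutani in 1944 \cite{Kakutani}. In this paper, we ask which sets are avoided by kinetic Brownian motion, a $\mathcal C^1$ approximation of Brownian motion. The answer is again a condition on potentials, but its geometric content is different: it detects rectifiability as well as size.

Let $M$ be a complete Riemannian manifold of dimension $n\geq2$, and $\sigma>0$. Kinetic Brownian motion is the diffusion $(H,\dot H)$ on the unit tangent bundle of $M$ whose generator is the geodesic vector field plus $\sigma^2/2$ times the Laplacian of the fibres. In Euclidean space, $\dot H$ is a spherical Brownian motion and $H$ is its integral. We call a Borel set $E\subset M$ \emph{polar} if, for every initial condition, almost surely $H_s\notin E$ for all $s>0$.

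Our question comes from Perruchaud's work \cite{Perruchaud} on kinetic Dyson Brownian motion, the process of eigenvalues of $H$ when $M$ is the space $\mathcal H_d$ of $d\times d$ Hermitian matrices. To rule out collisions of eigenvalues, he proves that submanifolds of codimension at least two are polar \cite[Proposition 2]{Perruchaud}. He observes that codimension one would not do, and that the proof covers the bounded sets whose $\delta$-neighbourhood has volume $o(\delta)$. One would like to know where the boundary lies, and which other sets of spectra the eigenvalues avoid.

The first result is a complete criterion. For $z=(x,v)$ and $z'=(x',v')$ in $\R^n\times\Sph^{n-1}$ and $c>0$, set
\begin{equation}
\label{eq:kernel}
k_c(z,z')=\frac1{r^{2(n-1)}}\exp\Big(-c\,\frac{|v-e|^2+|v'-e|^2}r\Big),
\qquad r=|x'-x|,\quad e=\frac{x'-x}r,
\end{equation}
with $k_c(z,z')=0$ when $x=x'$.

\begin{theorem}
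\label{thm:criterion}
Let $E$ be a Borel subset of a coordinate chart of $M$, seen as a subset of $\R^n$. Then $E$ is non-polar if and only if there is a probability measure $\mu$ on $E\times\Sph^{n-1}$ such that
\[ \sup_{z\in\R^n\times\Sph^{n-1}}\int k_1(z,z')\,\mu(\dif z')<\infty. \]
In particular, the polar sets of $M$ depend neither on the metric nor on $\sigma>0$.
\end{theorem}

The last assertion is not a matter of absolute continuity, since different values of $\sigma$ give mutually singular laws. It allows us to work in $\R^n$ from now on.

At small scales $H$ is close to a straight line, so it is natural to compare polar sets with \emph{invisible} sets, those that almost every line misses. Write $\Haus^{n-1}$ for the Hausdorff measure. A set is purely unrectifiable if it meets every Lipschitz image of $\R^{n-1}$ in an $\Haus^{n-1}$-null set. An arc of class $\mathcal C^{1,\beta}$ is the image of a non-trivial interval under a map with non-vanishing, $\beta$-Hölder derivative.

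\begin{theorem}
\label{thm:lines}
The following hold in $\R^n$, $n\geq2$.
\begin{enumerate}
\item A Borel set of $\sigma$-finite $\Haus^{n-1}$ measure is polar if and only if it is purely unrectifiable, or equivalently invisible.
\item A Borel set of Hausdorff dimension greater than $n-1$ is not polar.
\item There is a compact set that is invisible but not polar.
\item There is a polar $G_\delta$ set that meets every arc of class $\mathcal C^{1,\beta}$, for every $\beta>1/2$. There is a compact polar set that meets every line passing through the unit ball.
\end{enumerate}
\end{theorem}

The compact set in (4) stops every light ray aimed at the unit ball, yet kinetic Brownian motion never touches it, however weak the noise. The exponent $1/2$ cannot be lowered, because $H$ itself is $\mathcal C^{1,\alpha}$ for all $\alpha<1/2$; we do not know whether (4) extends to $\beta=1/2$. The same exponent governs changes of coordinates, and there we can decide the endpoint.

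\begin{theorem}
\label{thm:diffeo}
Let $n\geq2$ and $0<\alpha\leq1$. The polar sets are preserved by every $\mathcal C^1$ diffeomorphism of $\R^n$ with locally $\alpha$-Hölder derivative if and only if $\alpha\geq1/2$.
\end{theorem}

We return to matrices. Let $\Lambda_s$ be the ordered vector of eigenvalues of a kinetic Brownian motion $H_s$ in $\mathcal H_d$. By \cite{Perruchaud}, it avoids the boundary of the Weyl chamber $\mathcal W=\{\lambda_1<\cdots<\lambda_d\}$, and $(\Lambda,\dot\Lambda)$ is not Markovian when $d\geq3$. The sets it avoids in $\mathcal W$ are nevertheless those of a kinetic diffusion.

\begin{corollary}
\label{cor:eigenvalues}
Let $d\geq2$ and let $E\subset\mathcal W$ be a Borel set. Then $\Lambda$ almost surely avoids $E$ at positive times, for every initial condition $(H_0,\dot H_0)$, if and only if $E$ is polar in $\R^d$. If $E$ has $\sigma$-finite $\Haus^{d-1}$ measure, this happens if and only if $E$ is purely unrectifiable.
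\end{corollary}

Section \ref{sec:outline} deduces these results from six lemmas, which are proved in Section \ref{sec:proofs}.

For kinetic Brownian motion and its convergence to Brownian motion, see Li \cite{Li} and Angst, Bailleul and Tardif \cite{ABT}. We know of no earlier study of its polar sets beyond \cite{Perruchaud}. The usual moment estimates for hitting probabilities, as in \cite{BLX}, give a lower bound by a Riesz capacity and an upper bound by a Hausdorff measure; such bounds cannot separate the sets of positive finite measure in Theorem \ref{thm:lines}(1). Our comparison of operators adapts Pierre's variational description of parabolic capacity \cite{Pierre} to the kinetic Sobolev norm of \cite{AAMN}. Regularity of boundary points has no such invariance, even for parabolic operators; see Garofalo \cite{Garofalo}, who proves a Wiener criterion for Kolmogorov operators. For polar sets of the heat equation, see \cite{TW}.

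Theorem \ref{thm:lines}(1) is an analogue of the Besicovitch--Federer projection theorem, to which we reduce it. That theorem was extended to transversal families of maps by Hovila, E.~Järvenpää, M.~Järvenpää and Ledrappier \cite{HJJL}. Our examples use Venetian blinds, the classical device behind prescribed projection theorems; see Davies \cite{Davies}, Falconer \cite{Falconer}, and \cite{CMT,CFMMT} for finite-dimensional families of curves. Theorem \ref{thm:lines}(3) is close in spirit to Mattila's proof \cite{Mattila86} that invisibility is not preserved by smooth diffeomorphisms. Finally, by David's theorem \cite{David}, Theorem \ref{thm:lines}(1) says that a compact planar set of finite length is polar if and only if it is removable for bounded analytic functions. This cannot extend to all compact sets: removability is bi-Lipschitz invariant by Tolsa's theorem \cite{Tolsa}, whereas the counterexample we give for Theorem \ref{thm:diffeo} is bi-Lipschitz.

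\section{Definitions and Proof Outline}
\label{sec:outline}

Set $m=n-1$. The phase space $SM$ of a manifold $M$ is the bundle of its tangent half-lines. A metric identifies it with the unit tangent bundle, and a chart identifies part of it with an open subset of $\R^n\times\Sph^m$. We call an operator on an open set $\Omega\subset SM$ \emph{kinetic} if in charts it has the form
\[ L=h\,v\cdot\nabla_x+\mathcal E. \]
Here $h(x,v)$ is smooth and positive, and $\mathcal E$ is a second order operator in $v$ alone, with positive definite principal part, no zeroth order term, and coefficients smooth in $(x,v)$. A change of chart multiplies $v\cdot\nabla_x$ by a positive function and adds a vector field in $v$, so the definition is intrinsic. The generator of any kinetic Brownian motion is a kinetic operator.

Let $Z$ be the diffusion generated by $L$, killed when it leaves $\Omega$. A Borel set $F\subset\Omega$ is \emph{$L$-polar} if
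\begin{equation}
\label{eq:defpolar}
\mathbb P_z(Z_s\in F\text{ for some }s>0)=0
\end{equation}
for every $z\in\Omega$. Countable unions of $L$-polar sets are $L$-polar. The letter $C$ denotes a constant that may change from line to line.

\subsection{Changing the operator}

We start with three general properties.

\begin{lemma}[proved in Section \ref{ssec:basic}]
\label{lem:basic}
Let $L$ be a kinetic operator on $\Omega$, and $F\subset\Omega$ a Borel set.
\begin{enumerate}
\item $F$ is $L$-polar if and only if its compact subsets are.
\item If \eqref{eq:defpolar} holds for almost every $z$, then $F$ is $L$-polar.
\item If $F\subset\Omega'\subset\Omega$ with $\Omega'$ open, then $F$ is $L$-polar if and only if it is polar for the restriction of $L$ to $\Omega'$.
\end{enumerate}
\end{lemma}

The next lemma is used in all that follows.

\begin{lemma}[proved in Section \ref{ssec:comparison}]
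\label{lem:comparison}
Any two kinetic operators on $\Omega$ have the same polar sets.
\end{lemma}

We may therefore speak of polar subsets of $SM$ without naming an operator. The notion is local, and invariant under smooth diffeomorphisms of $M$. A set $E\subset M$ is polar exactly when the set of all directions above $E$ is polar in $SM$. By Lemma \ref{lem:basic}(1), a non-polar $E$ has a compact non-polar subset.

\subsection{The potential criterion}
\label{ssec:criterion}

We can now choose an operator for which everything is explicit. On the set $\Omega_+=\R^n\times\{v\in\Sph^m:v_1>0\}$, use the coordinates $(t,y,p)\in\R\times\R^m\times\R^m$ given by $x=(t,y)$ and $v=(1,p)/\sqrt{1+|p|^2}$. The Kolmogorov operator
\[ \mathcal K_\sigma=\partial_t+p\cdot\nabla_y+\frac{\sigma^2}2\Delta_p \]
is kinetic. Its Green function is Gaussian, and varying $\sigma$ leads to the following.

\begin{lemma}[proved in Section \ref{ssec:potential}]
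\label{lem:potential}
Fix any $c>0$. A compact set $F\subset\R^n\times\Sph^m$ is non-polar if and only if it carries a probability measure $\mu$ whose potential $z\mapsto\int k_c(z,z')\mu(\dif z')$ is bounded.
\end{lemma}

Theorem \ref{thm:criterion} follows, by Lemma \ref{lem:basic}(1) and the inner regularity of finite Borel measures.

The freedom in $c$ gives the positive half of Theorem \ref{thm:diffeo}. Let $\phi$ be a $\mathcal C^1$ diffeomorphism of $\R^n$ with locally $\frac12$-Hölder derivative. Its inverse has the same regularity, so it is enough to show that $\phi(K)$ is non-polar when $K$ is compact and non-polar. Let $D$ be a closed ball containing $K$ in its interior. For $z=(x,v)$ set
\[ \tilde z=(\tilde x,\tilde v)=\big(\phi(x),N_x(v)\big),\qquad N_x(v)=\frac{\dif\phi_x(v)}{|\dif\phi_x(v)|}. \]
The maps $N_x$, $x\in D$, are uniformly bi-Lipschitz on the sphere. For $x,x'\in D$, the quantities in \eqref{eq:kernel} attached to $(\tilde z,\tilde z')$ satisfy
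\[ C^{-1}r\leq\tilde r\leq Cr,\qquad \tilde e=N_x(e)+O(\sqrt r),\qquad \tilde v'=N_x(v')+O(\sqrt r). \]
Hence
\[ |v-e|^2+|v'-e|^2\leq C\big(|\tilde v-\tilde e|^2+|\tilde v'-\tilde e|^2+r\big), \]
and $k_1(\tilde z,\tilde z')\leq Ck_c(z,z')$ for some $c>0$. When $x\notin D$ and $x'\in K$, the distance $\tilde r$ is bounded below, so $k_1(\tilde z,\tilde z')$ is bounded. Thus a measure on $K\times\Sph^m$ with bounded $k_c$-potential is sent to a measure on $\phi(K)\times\Sph^m$ with bounded $k_1$-potential, and Lemma \ref{lem:potential} concludes.

\subsection{Random shears}

Let $B$ be a two-sided Brownian motion in $\R^m$, and $a,b$ standard Gaussian vectors in $\R^m$, all three independent. Set
\[ Y_t=a+bt+I_t,\qquad I_t=\int_0^tB_s\,\dif s,\qquad t\in\R. \]
We call $t\mapsto(t,f(t),f'(t))$ the \emph{jet} of a $\mathcal C^1$ function $f$. For Borel sets $F\subset\Omega_+$,
\begin{equation}
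\label{eq:jet}
F\text{ is polar}\iff\text{the jet of $Y$ almost surely avoids }F.
\end{equation}
Indeed, for each $t_0$ the pair $(Y_{t_0},Y'_{t_0})$ has a positive density conditionally on $B$. The law of the jet after time $t_0$ is therefore equivalent to that of the $\mathcal K_1$-diffusion started from the Lebesgue measure on $\{t=t_0\}$, and Lemma \ref{lem:basic}(2) applies.

Let $K\subset\R^n$ be compact. The graph of $Y$ meets $K$ exactly when the line $y=a+bt$ meets $\Psi(K)$, where $\Psi$ is the random shear
\[ \Psi(t,y)=(t,y-I_t). \]
This map is bi-Lipschitz on compact sets and independent of $(a,b)$. By \eqref{eq:jet} and Fubini's theorem,
\begin{equation}
\label{eq:shear}
K\times\{v_1>0\}\text{ is polar}\iff\Psi(K)\text{ is almost surely invisible}.
\end{equation}
A compact set is invisible if and only if its orthogonal projection on almost every hyperplane is $\Haus^m$-null. We use two classical theorems on projections.
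\begin{itemize}
\item A compact set of finite $\Haus^m$ measure is invisible if and only if it is purely unrectifiable (Besicovitch--Federer, \cite[Theorem 18.1]{Mattila}).
\item A compact set of Hausdorff dimension greater than $m$ is not invisible (Marstrand--Mattila, \cite[Chapter 9]{Mattila}).
\end{itemize}
Finiteness of $\Haus^m$, pure unrectifiability and dimension are preserved by $\Psi$ and $\Psi^{-1}$.

If $K$ is purely unrectifiable and of finite measure, then $K\times\{v_1>0\}$ is polar by \eqref{eq:shear}. By symmetry the same holds for each of the hemispheres $\{\pm v_i>0\}$, so $K$ is polar. By Lemma \ref{lem:basic}(1) and countable unions, every purely unrectifiable Borel set of $\sigma$-finite measure is polar. Conversely, a Borel set that is not purely unrectifiable contains a compact set of finite measure with the same property, and a Borel set of dimension greater than $m$ contains a compact set of dimension greater than $m$ \cite[Chapter 8]{Mattila}. These compact sets are non-polar by \eqref{eq:shear}. This proves Theorem \ref{thm:lines}(1) and (2); the equivalence with invisibility in (1) is the Besicovitch--Federer theorem itself, which holds for Borel sets.

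\subsection{Eigenvalues}

Polar sets in different dimensions are related as follows.

\begin{lemma}[proved in Section \ref{ssec:submersion}]
\label{lem:submersion}
Let $\pi:M\to M'$ be a smooth surjective submersion, with $\dim M'\geq2$. A Borel set $E\subset M'$ is polar if and only if $\pi^{-1}(E)$ is polar.
\end{lemma}

The ordered spectrum is a smooth map from the open set of Hermitian matrices with distinct eigenvalues onto $\mathcal W$. It is a submersion, as one sees by moving the eigenvalues while keeping the eigenvectors fixed. Corollary \ref{cor:eigenvalues} follows from Lemma \ref{lem:submersion}, Lemma \ref{lem:basic}(3) and Theorem \ref{thm:lines}(1).

\subsection{Sets that see directions}
\label{ssec:examples}

It remains to construct the examples. We first work in the plane, so $m=1$ and jets live in $\R^3$. It is easier to tell two families of curves apart by their jets than by their graphs. The next lemma converts a distinction of the first kind into one of the second.

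\begin{lemma}[proved in Section \ref{ssec:blinds}]
\label{lem:blinds}
Let $R$ be a random $\mathcal C^1$ function on $\R$, independent of $(a,b)$, and $Y^R_t=a+bt+R_t$. Let $O_1,O_2,\ldots$ be open subsets of $\R^3$ such that the probability that the jet of $Y^R$ meets $O_j$ tends to zero. Then there is a $G_\delta$ set $G\subset\R^2$ with the following properties.
\begin{enumerate}
\item The graph of $Y^R$ almost surely avoids $G$.
\item If $f$ is a $\mathcal C^1$ function on an open interval, and for each $j$ the jet of $f$ lies in $O_j$ for a dense set of times, then the graph of $f$ meets $G$.
\end{enumerate}
If $R=I$, then $G$ can be chosen polar.
\end{lemma}

Take first $R=0$ and $O_j=\R^2\times Q_j$, where $Q_j\supset\mathbb Q$ is open and of measure less than $1/j$. The resulting set $G$ is invisible. The derivative $Y'=b+B$ is continuous and constant on no interval, so it takes rational values at a dense set of times. Hence the graph of $Y$ almost surely meets $G$, which is non-polar by \eqref{eq:jet}. The set $G\times\R^{n-2}$ is invisible in $\R^n$, and non-polar by Lemma \ref{lem:submersion}. A compact non-polar subset of it proves Theorem \ref{thm:lines}(3).

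For the other examples we take $R=I$. Call a continuous function on an open interval \emph{tame} if it is $\beta$-Hölder for some $\beta>1/2$. Call it \emph{rough} if, for some $\gamma<1/2$, its oscillation exceeds $|J|^\gamma$ on every short enough subinterval $J$.

\begin{lemma}[proved in Section \ref{ssec:barriers}]
\label{lem:barriers}
For every $\varepsilon>0$ there is an open subset of $\R^2$ that meets the graph of every tame function and of every rough function, but meets the graph of $b+B$ with probability less than $\varepsilon$.
\end{lemma}

Let $O_j$ be the set of $(t,y,p)$ such that $(t,p)$ belongs to the open set given by this lemma for $\varepsilon=1/j$. Both classes of functions are stable under restriction to subintervals, so Lemma \ref{lem:blinds} provides a polar $G_\delta$ set $G\subset\R^2$ meeting the graph of every $f$ whose derivative is tame or rough.

By Lemma \ref{lem:submersion}, the $G_\delta$ set
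\[ G^{(n)}=\bigcup_{i\neq j}\{x\in\R^n:(x_i,x_j)\in G\} \]
is polar. An arc of class $\mathcal C^{1,\beta}$ can be parametrised locally by one of the coordinates $x_i$, and any other coordinate is then a $\mathcal C^{1,\beta}$ function of $x_i$. So the arc meets $G^{(n)}$ if $\beta>1/2$.

Write $G^{(n)}=\bigcap_{j\geq1}V_j$ with $V_j$ open. Let $\mathcal L$ be the compact family of lines meeting the closed unit ball, and $U_0$ the open ball of radius $2$. Suppose that the open set $U_{j-1}$ meets every line of $\mathcal L$. Since $V_j$ meets every segment, each line of $\mathcal L$ meets an open ball whose closure lies in $U_{j-1}\cap V_j$. By compactness of $\mathcal L$, finitely many such balls suffice; call $U_j$ their union. The decreasing intersection $\bigcap_j\overline{U_j}$ is a compact subset of $G^{(n)}$ meeting every line of $\mathcal L$. This proves Theorem \ref{thm:lines}(4).

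Finally, let $0<\alpha<1/2$. For $\ell$ large, the Weierstrass function
\[ W(t)=\sum_{i\geq1}\ell^{-\alpha i}\sin(\ell^it) \]
is $\alpha$-Hölder, and its oscillation on every short interval $J$ is at least $C^{-1}|J|^\alpha$ \cite[Example 11.3]{FalconerBook}. Let $\psi$ be a primitive of $W$. Since $B$ is locally $\gamma$-Hölder for $\alpha<\gamma<1/2$, the derivative of $Y+\psi$ is almost surely rough on $(0,1)$, so the graph of $Y+\psi$ meets $G$. In other words, the graph of $Y$ almost surely meets $\phi(G)$, where $\phi(t,y)=(t,y-\psi(t))$. By \eqref{eq:jet} and Lemma \ref{lem:submersion}, the $\mathcal C^{1,\alpha}$ diffeomorphism $\phi\times\mathrm{id}$ sends the polar set $G\times\R^{n-2}$ to a non-polar set. It does the same to some compact subset. This completes the proof of Theorem \ref{thm:diffeo}.

\section{Proof of the Lemmas}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:basic}}
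\label{ssec:basic}

Locally, $L=V_0+\sum_{i=1}^mV_i^2$, where $V_1,\ldots,V_m$ span the $v$ directions. Modulo these directions, $V_0=hv\cdot\nabla_x$ and $[V_i,V_0]=V_i(hv)\cdot\nabla_x$. The vectors $v,V_1(v),\ldots,V_m(v)$ span $\R^n$, so the fields and their brackets span the tangent space. By Hörmander's theorem \cite{Hormander}, $L$ and its formal adjoint $L^*$ are hypoelliptic, and they remain so after adding a smooth zeroth order term.

Point (1) is the approximation of the hitting time of a Borel set by those of its compact subsets \cite[Section I.10]{BG}.

For (2), fix $z$ and consider the measure $\rho=\int_0^\infty e^{-s}\,\mathbb P_z(Z_s\in\cdot)\,\dif s$. By Itô's formula $(1-L^*)\rho=\delta_z$, so $\rho$ has a smooth density away from $z$. It has no atom at $z$: the position of $Z$ is $\mathcal C^1$ with non-zero velocity, so its visits to a point are isolated. Thus $\rho$ is absolutely continuous. Let $u(z)$ be the probability in \eqref{eq:defpolar}. If $u=0$ almost everywhere, then $\mathbb E_z[u(Z_s)]=0$ for almost every $s$. This expectation is the probability of visiting $F$ after time $s$, so $u(z)=0$.

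For (3), if $Z$ visits $F$ at a time $s>0$, then it stays in $\Omega'$ during $[s',s]$ for some rational $0<s'<s$. The Markov property at the rational times shows that a set polar in $\Omega'$ is polar in $\Omega$. The converse is clear.

\subsection{Proof of Lemma \ref{lem:comparison}}
\label{ssec:comparison}

By Lemma \ref{lem:basic} and countable unions, it is enough to consider a compact set $F$ of small diameter, and we may change the operators outside a neighbourhood of $F$. Kinetic operators can be glued by partitions of unity. So we may assume that they are defined on the compact manifold $(\R/\mathbb Z)^n\times\Sph^m$. Integrals and adjoints refer to its product measure.

Set $X=v\cdot\nabla_x$, and for smooth functions define
\[ \|u\|_1^2=\int\big(u^2+|\nabla_vu|^2\big),\qquad
   \|f\|_{-1}=\sup_{\|u\|_1\leq1}\int fu,\qquad
   \mathcal N(u)=\|u\|_1+\|Xu\|_{-1}. \]
We show that $F$ is $L$-polar if and only if
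\begin{equation}
\label{eq:variational}
\inf\{\mathcal N(w):w\text{ smooth},\ w\geq1\text{ near }F\}=0.
\end{equation}
This proves the lemma, since \eqref{eq:variational} does not involve $L$.

\emph{Estimates.} We have $L^*=-hX+\mathcal E'+c$, where $\mathcal E'$ is of the same type as $\mathcal E$ and $c=L^*1$ is a smooth function. Let $\A=\lambda-L$, with $\lambda\geq1+\sup|c|$. If $\lambda$ is large enough, integration by parts gives
\begin{equation}
\label{eq:coercive}
\|u\|_1^2\leq C\int u\,\A u=C\int u\,\A^*u.
\end{equation}
An operator of order at most two in $v$ alone is bounded from $\|\cdot\|_1$ to $\|\cdot\|_{-1}$. This applies to $\A+\A^*$ and to $\A^*-hX$. Multiplication by $h$ or $1/h$ is bounded for $\|\cdot\|_{-1}$, and \eqref{eq:coercive} gives $\|w\|_1\leq C\|\A^*w\|_{-1}$. Therefore
\begin{equation}
\label{eq:norms}
\|(\A+\A^*)u\|_{-1}\leq C\|u\|_1,\qquad
C^{-1}\mathcal N(w)\leq\|\A^*w\|_{-1}\leq C\mathcal N(w).
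\end{equation}

For smooth $f$ and smooth $q\geq0$, the equations $(\A+q)u=f$ and $\A^*w=f$ have smooth solutions. Indeed, \eqref{eq:coercive} bounds the adjoint of each operator from below in $L^2$, so the Hahn--Banach theorem gives a solution in $L^2$, which is smooth by hypoellipticity. We also have a maximum principle: if $w$ is smooth and $\A^*w\geq0$, then $w\geq0$, because $\A^*w\leq(\lambda-c)w<0$ at a negative minimum.

\emph{Capacity.} For an open or compact set $U$, let $T_U=\inf\{s\geq0:Z_s\in U\}$ and
\[ \capa(U)=\int\mathbb E_z\big[e^{-\lambda T_U}\big]\,\dif z. \]
By continuity of the paths, the capacity of the $\delta$-neighbourhood of $F$ tends to $\capa(F)$ as $\delta\to0$. Since $\A^*1=\lambda-c$, the identity
\[ \int f=\int(\lambda-c(z))\,\mathbb E_z\Big[\int_0^\infty e^{-\lambda s}f(Z_s)\,\dif s\Big]\dif z \]
holds for smooth $f$, hence for bounded Borel $f$. So an $L$-polar set has measure zero. Together with Lemma \ref{lem:basic}(2), this shows that $F$ is $L$-polar if and only if $\capa(F)=0$.

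Let $U\supset F$ be open, and let $q\geq0$ be smooth, supported in $U$ and positive on $F$. Let $u_j$ be the smooth solution of $\A u_j=jq(1-u_j)$. By the Feynman--Kac formula,
\[ u_j(z)=\mathbb E_z\Big[\int_0^\infty\lambda e^{-\lambda s}\Big(1-e^{-j\int_0^sq(Z_{s'})\dif s'}\Big)\dif s\Big]. \]
Thus $u_j$ is non-negative, increases with $j$, and
\begin{equation}
\label{eq:sandwich}
\mathbb E_z\big[e^{-\lambda T_F}\big]\leq\lim_ju_j(z)\leq\mathbb E_z\big[e^{-\lambda T_U}\big]\leq1.
\end{equation}
In particular $\A u_j$ is non-negative and supported in $U$. By \eqref{eq:coercive},
\begin{equation}
\label{eq:energy}
\|u_j\|_1^2\leq C\int\A u_j=C\int(\lambda-c)u_j\leq C\int u_j.
\end{equation}

\emph{Condition \eqref{eq:variational} implies polarity.} Suppose $w\geq1$ on $U$. By \eqref{eq:norms} and \eqref{eq:energy},
\[ \int u_j\leq\int\A u_j\leq\int w\,\A u_j=\int u_j\,\A^*w\leq C\mathcal N(w)\Big(\int u_j\Big)^{1/2}. \]
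Letting $j\to\infty$ and using \eqref{eq:sandwich}, we get $\capa(F)\leq C\mathcal N(w)^2$, with $C$ depending only on $L$ and $\lambda$.

\emph{Polarity implies \eqref{eq:variational}.} By \eqref{eq:sandwich} and Dini's theorem, we can fix $j$ such that $u_j>1/2$ on $F$. We have no control on $Xu_j$, so as in \cite{Pierre} we replace $u_j$ by a larger function. Let $w$ solve
\[ \A^*w=(\A+\A^*)u_j. \]
Then $\A^*(w-u_j)=\A u_j\geq0$, so $w\geq u_j$, and $2w\geq1$ near $F$. By \eqref{eq:norms}, \eqref{eq:energy} and \eqref{eq:sandwich},
\[ \mathcal N(w)^2\leq C\|u_j\|_1^2\leq C\capa(U). \]
If $F$ is $L$-polar, the right hand side tends to zero as $U$ shrinks to $F$.

\subsection{Proof of Lemma \ref{lem:potential}}
\label{ssec:potential}

Each of the two properties is invariant under rotations, and holds for a finite union of compact sets if and only if it holds for one of them. So we may assume $F\subset\Omega_+$.

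The $\mathcal K_\sigma$-diffusion started at $z=(t,y,p)$ is $Z_s=(t+s,\,y+sp+\sigma I_s,\,p+\sigma B_s)$. Its Green function $\Gamma_\sigma(z,z')$ vanishes unless $\tau=t'-t$ is positive, and then
\[ \Gamma_\sigma(z,z')=\Big(\frac{\sqrt3}{\pi\sigma^2\tau^2}\Big)^m
   \exp\Big(-\frac{2(|\xi|^2+\xi\cdot\xi'+|\xi'|^2)}{\sigma^2\tau}\Big), \]
where $\xi=p-(y'-y)/\tau$ and $\xi'=p'-(y'-y)/\tau$. We first check that $F$ is non-polar if and only if it carries a probability measure with bounded $\Gamma_\sigma$-potential. This is a classical type of statement \cite[Chapter VI]{BG}, and the proof is short.

Suppose that $F$ is non-polar. By Lemma \ref{lem:basic}(2), it is hit with positive probability from a set of starting points of positive measure. Since $\Gamma_\sigma$ is positive for $\tau>0$, it is hit with some probability $\varepsilon>0$ from a point $z_0$ whose $t$ coordinate is less than those of $F$. Choose a continuous $q_j\geq0$, supported within distance $1/j$ of $F$, so large that
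\[ u_j(z)=1-\mathbb E_z\Big[\exp\Big(-\int_0^\infty q_j(Z_s)\,\dif s\Big)\Big] \]
satisfies $u_j(z_0)\geq\varepsilon/2$. By the Markov property, $u_j$ is the $\Gamma_\sigma$-potential of the measure $\mu_j=q_j(1-u_j)\,\dif t\,\dif y\,\dif p$. Near $F$, the function $\Gamma_\sigma(z_0,\cdot)$ lies between two positive constants, hence so do the masses of the $\mu_j$ for large $j$. A subsequence converges weakly to a non-zero measure on $F$. Its potential is at most $1$, because $\Gamma_\sigma(z,\cdot)$ is lower semicontinuous.

Conversely, let $\mu$ be a probability measure on $F$ with potential at most $C$. The maps
\[ (t,y,p)\mapsto(t+t_1,\ y+y_1+tp_1,\ p+p_1) \]
preserve $\Gamma_\sigma$. Average the images of $\mu$ under these maps, with $(t_1,y_1,p_1)$ uniform in a small ball around zero. We obtain a probability density $f$, with potential at most $C$, supported in an arbitrarily small compact neighbourhood $F'$ of $F$. For $z_0$ earlier than $F'$, the strong Markov property gives
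\[ \inf_{F'}\Gamma_\sigma(z_0,\cdot)\leq\mathbb E_{z_0}\Big[\int_0^\infty f(Z_s)\,\dif s\Big]\leq C\,\mathbb P_{z_0}(Z\text{ visits }F'). \]
Letting $F'$ decrease to $F$ shows that $F$ is non-polar.

It remains to compare the kernels, for $z'\in F$ and arbitrary $z$. Set $\Gamma_\sigma(z,z')=0$ for $z\notin\Omega_+$. Both kernels vanish when $x=x'$. Choose $\eta>0$ such that $v'_1\geq3\eta$ on $F$. Note that the numerator in the exponent of $\Gamma_\sigma$ lies between $|\xi|^2+|\xi'|^2$ and three times this quantity.

Suppose $|v-e|\geq\eta$ or $|v'-e|\geq\eta$. Then $k_c\leq r^{-2m}e^{-c\eta^2/r}$ is bounded. The map $p\mapsto v$ is $1$-Lipschitz, so wherever $\Gamma_\sigma\neq0$ we have $|\xi|\geq\eta$ or $|\xi'|\geq\eta$, and $\Gamma_\sigma$ is bounded too. In the remaining case, $v$, $v'$ and $e$ all have first coordinate at least $\eta$. Then $\tau$, $|\xi|$ and $|\xi'|$ are comparable to $r$, $|v-e|$ and $|v'-e|$ respectively, with constants depending only on $\eta$. Altogether,
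\[ \Gamma_\sigma\leq C(1+k_c)\ \text{ for $\sigma$ small},\qquad
   k_c\leq C(1+\Gamma_\sigma)\ \text{ for $\sigma$ large}. \]
Since polarity does not depend on $\sigma$ by Lemma \ref{lem:comparison}, the lemma follows.

\subsection{Proof of Lemma \ref{lem:submersion}}
\label{ssec:submersion}

Let $d=\dim M'$. We can cover $M$ by countably many product charts in which $\pi$ is the projection on the first $d$ coordinates. Using translations in the other coordinates and countable unions, it is enough to show that a Borel set $E\subset\R^d$ is polar if and only if $E\times\R^{n-d}$ is.

The first $d-1$ components of $Y$ form the corresponding process for $\R^d$. By \eqref{eq:jet}, $E\times\{v\in\Sph^{d-1}:v_1>0\}$ is polar if and only if $(E\times\R^{n-d})\times\{v\in\Sph^{n-1}:v_1>0\}$ is. The same holds for each hemisphere $\{\pm v_i>0\}$ with $i\leq d$. These hemispheres cover $\Sph^{d-1}$, and they cover $\Sph^{n-1}$ except for the subsphere $\{v_1=\cdots=v_d=0\}$. Spherical Brownian motion avoids this subsphere at positive times: it is a time change of the direction of a Euclidean Brownian motion, whose first $d\geq2$ coordinates never vanish together. So the remaining directions form a polar set.

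\subsection{Venetian blinds}
\label{ssec:blinds}

We prove Lemma \ref{lem:blinds}. For a Borel set $F\subset\R^3$, let $\hit(F)$ be the probability that the jet of $Y^R$ meets $F$. This function is countably subadditive, and continuous along decreasing sequences of compact sets.

\emph{An estimate for segments.} Let $\Sigma=\{(t,y_0+st):t\in J\}$ be a compact segment of slope $s$. For $\delta\geq0$,
\begin{equation}
\label{eq:segment}
\hit\big(\Sigma\times[s-\delta,s+\delta]\big)\leq\delta^2|J|.
\end{equation}
Indeed, set $\varphi(t)=y_0+(s-b)t-R_t$ and $T=\{t\in J:|\varphi'(t)|\leq\delta\}$. The event in question is $\{a\in\varphi(T)\}$. We have $|\varphi(T)|\leq\int_T|\varphi'|\leq\delta|T|$. The standard Gaussian density is less than $1/2$, so integrating over $b$ gives $\mathbb E|T|\leq\delta|J|$, and integrating over $a$ gives \eqref{eq:segment}.

\emph{One set of blinds.} Fix real numbers $t_0$ and $p_0<p_1$, and positive numbers $\rho$, $A$, $\varepsilon$. We construct an open set $V\subset\R^2$ such that
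\begin{equation}
\label{eq:oneblind}
\hit\big(V\times(-\infty,p_0]\big)<\varepsilon,
\end{equation}
and which meets the graph of every $\mathcal C^1$ function $f$ on $[t_0-\rho,t_0+\rho]$ satisfying
\begin{equation}
\label{eq:steep}
f'(t)>p_1,\qquad|f(t)-p_1t|<A\qquad\text{for all }t.
\end{equation}

Choose an integer $\ell$ such that the derivative of $Y^R$ stays above $p_0-\ell$ on $[t_0-\rho,t_0+\rho]$ with probability greater than $1-\varepsilon/2$. Let $N$ be a large integer, and for $1\leq i\leq\ell N$ set
\[ s_i=p_0-\ell+\frac iN,\qquad\omega_i=\frac1{p_1-s_i},\qquad\omega_0=0. \]
Writing $\{\cdot\}$ for the fractional part, define $g_0\equiv t_0$ and
\[ g_i(\eta)=g_{i-1}(\eta)-(\omega_i-\omega_{i-1})\frac{\{N_i\eta\}}{N_i}, \]
where the integers $N_i$ are chosen below. The $\omega_i$ increase. So $g_i$ is right-continuous, its jumps are isolated and upward, and it has slope $-\omega_i$ between jumps. In terms of the coordinate $\eta=y-p_1t$, let $\Sigma_i$ be the closure of
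\[ \{(t,y):t=g_i(\eta),\ -A\leq\eta<A\}. \]
For $i\geq1$, it is a finite union of segments of slope $s_i$. The lengths of their projections on the $t$ axis add up to $2A\omega_i\leq2A/(p_1-p_0)$.

Let $W_0$ be a compact neighbourhood of $\Sigma_0$ contained in $\{|t-t_0|<\rho\}$. Given a compact neighbourhood $W_{i-1}$ of $\Sigma_{i-1}$, take $N_i$ so large that $\Sigma_i$ lies in the interior of $W_{i-1}$. By \eqref{eq:segment} and continuity along compact sets, $\Sigma_i$ has a compact neighbourhood $W_i\subset W_{i-1}$ with
\[ \hit\big(W_i\times[s_i-1/N,s_i]\big)\leq\frac{3A}{(p_1-p_0)N^2}. \]
Let $V$ be the interior of $W_{\ell N}$. It is contained in every $W_i$, so
\[ \hit\big(V\times(-\infty,p_0]\big)\leq\frac\varepsilon2+\frac{3A\ell}{(p_1-p_0)N}, \]
which gives \eqref{eq:oneblind} for $N$ large.

If $f$ satisfies \eqref{eq:steep}, consider $D(t)=t-g_{\ell N}(f(t)-p_1t)$. It is negative at $t_0-\rho$ and positive at $t_0+\rho$. Since $f(t)-p_1t$ is increasing, $D$ is right-continuous and has finitely many discontinuities, all downward jumps. Hence it vanishes at $\inf\{t:D(t)>0\}$, and at this time the graph of $f$ is in $\Sigma_{\ell N}\subset V$.

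\emph{Arbitrary open sets.} Say that an open set $V\subset\R^2$ \emph{detects} an open set $O\subset\R^3$ if it meets the graph of every $\mathcal C^1$ function on an open interval whose jet meets $O$. Call $O$ \emph{good} if for every $\varepsilon>0$ it is detected by some $V$ with $\hit((V\times\R)\setminus O)<\varepsilon$.

The half-space $\{p>p_0\}$ is good: take the union of the sets just constructed over all rational $t_0$, $p_1$, $\rho$ and $A$, with errors adding up to less than $\varepsilon$. So is $\{p<p_0\}$, by the same argument for $-Y^R$. Any open set of the form $U\times\R$ is good, with $V=U$. Countable unions of good sets are good.

If $V$ detects $O$ and $V'$ detects $O'$, then $V\cap V'$ detects $O\cap O'$. Indeed, restrict $f$ to an open interval on which its jet stays in $O\cap O'$, then to a smaller one on which its graph stays in $V$; this last restriction still meets $V'$. The errors add up, so finite intersections of good sets are good. It follows that open boxes are good, and therefore all open sets are.

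\emph{Conclusion.} For each $j$, choose $V_j$ detecting $O_j$ with $\hit(V_j\times\R)\leq\hit(O_j)+1/j$. The graph of $Y^R$ almost surely avoids $G=\bigcap_jV_j$. If $f$ is as in (2), then applying the detection property to its restrictions shows that each open set $\{t:(t,f(t))\in V_j\}$ is dense. By Baire's theorem, the graph of $f$ meets $G$.

Suppose now $R=I$. By \eqref{eq:jet}, $G\times\{v_1>0\}$ is polar. So is $G\times\{v_1<0\}$, since $t\mapsto Y_{-t}$ has the same law as $Y$. The two vertical directions remain. By \eqref{eq:segment}, $\hit(\Sigma\times\{0\})=0$ for every horizontal segment $\Sigma$, so there are open sets $V_j'\supset\R\times\mathbb Q$ with $\hit(V_j'\times\{0\})<1/j$. By \eqref{eq:jet} and the same symmetry, $(\bigcap_jV_j')\times\{(\pm1,0)\}$ is polar. Exchanging the coordinates of the plane, we get open sets $V_j''\supset\mathbb Q\times\R$ such that $(\bigcap_jV_j'')\times\{(0,\pm1)\}$ is polar. Any graph lies in $V_j''$ for a dense open set of times. So the polar set $\bigcap_j(V_j\cap V_j'')$ still has properties (1) and (2).

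\subsection{Barriers for tame and rough functions}
\label{ssec:barriers}

We prove Lemma \ref{lem:barriers}. The two classes can be treated separately, and each can be split into countably many subclasses, with errors adding up to less than $\varepsilon$. We will use that, for $0<r\leq1$, the density of $b$ modulo $r$ is at most $C/r$.

\emph{Rough functions.} Fix rational numbers $t_0$ and $0<\gamma<1/2$. For $w=2^{-i}$, let
\[ S_i=(t_0,t_0+w)\times\{p:\operatorname{dist}(p,w^\gamma\mathbb Z)<\sqrt w\}. \]
Conditioning on $B$, we see that the graph of $b+B$ meets $S_i$ with probability at most
\[ Cw^{-\gamma}\,\mathbb E\big[\osc_{[t_0,t_0+w]}B+2\sqrt w\big]\leq Cw^{1/2-\gamma}. \]
So it meets $\bigcup_{i\geq i_0}S_i$ with arbitrarily small probability when $i_0$ is large. On the other hand, given a rough function, choose $t_0$ in its domain and $\gamma$ close enough to $1/2$. For all large $i$, its oscillation on $(t_0,t_0+w)$ exceeds $w^\gamma$. It then takes a value in $w^\gamma\mathbb Z$ on this interval, so its graph meets $S_i$.

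\emph{Tame functions.} Fix $1/2<\beta<1$. For $\ell>0$, an \emph{$\ell$-barrier} is an open subset of $(0,1)\times\R$, invariant under $p\mapsto p+1$, that meets the graph of every function on $[0,1]$ with $\beta$-Hölder constant at most $\ell$. Let $P=U+B$, with $U$ uniform on $[0,1]$ and independent of $B$. The \emph{cost} $\theta(S)$ of a barrier $S$ is the probability that the graph of $P$ meets it. We show that barriers can be arbitrarily cheap. The mechanism is the extinction of a critical branching process, familiar from the projections of random Cantor sets \cite{PS}.

For an $\ell$-barrier $S$, a time $t_0$ and an integer $N\geq2$, let
\[ S(t_0,N)=\{(t_0+t/N^2,\ p/N):(t,p)\in S\}. \]
By Brownian scaling, and because $NP_{t_0}$ modulo $1$ is uniform and independent of $B$, the graph of $P$ meets this set with probability $\theta(S)$. The set also meets the graph of every function on $[t_0,t_0+N^{-2}]$ with Hölder constant at most $\ell N^{2\beta-1}$, a bound that tends to infinity with $N$. Consequently, the infimum $\theta_*$ of the costs of $\ell$-barriers does not depend on $\ell$.

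Let $S$ be a $1$-barrier and $0<\delta<1/4$. Set $t_1=0$, $t_2=1/2$, and
\[ J_1=\big(-\delta,\tfrac12+\delta\big)+\mathbb Z,\qquad J_2=\big(\tfrac12-\delta,1+\delta\big)+\mathbb Z. \]
A function on $[0,1]$ with Hölder constant at most $\delta/2$ stays in $J_1$ or stays in $J_2$. Therefore
\[ S'=\bigcup_{i=1,2}\big(S(t_i,N)\cap(\R\times J_i)\big) \]
is a $\delta/2$-barrier. Let $A_i$ be the event that $P_{t_i}\in J_i$ and the graph of $P$ meets $S(t_i,N)$. The probability that $P$ is outside $J_i$ at time $t_i$ and enters it before $t_i+N^{-2}$ tends to zero, so
\[ \theta_*\leq\theta(S')\leq\mathbb P(A_1)+\mathbb P(A_2)-\mathbb P(A_1\cap A_2)+o(1)\qquad\text{as }N\to\infty. \]
Let $\chi(p)$ be the probability that the graph of $p+B$ meets $S$. This function has period $1$ and mean $\theta(S)$, so
\[ \mathbb P(A_i)=\int_0^1\mathbf 1_{J_i}(p)\chi(Np)\,\dif p\longrightarrow\big(\tfrac12+2\delta\big)\theta(S). \]
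The event $A_1$ is determined by the path of $P$ on $[0,1/4]$. Given this path, the density of $P_{1/2}$ modulo $1$ is bounded below by an absolute constant $\kappa>0$. By the Markov property, $\mathbb P(A_1\cap A_2)\geq\kappa\,\mathbb P(A_1)\mathbb P(A_2)$. Letting $N\to\infty$, then $\delta\to0$, then $\theta(S)\to\theta_*$, we find
\[ \theta_*\leq\theta_*-\frac\kappa4\theta_*^2. \]
Hence $\theta_*=0$.

Now fix an integer $\ell$ and a rational interval $[t_0,t_0']$. If $S$ is a $1$-barrier and $N$ is large, then $S(t_0,N)$ meets the graph of every function on $[t_0,t_0']$ with $\beta$-Hölder constant at most $\ell$. The graph of $b+B$ meets it with probability at most $C\theta(S)$, which is as small as we wish. Taking the union over rational $\beta$, integers $\ell$ and rational intervals, with summable errors, accounts for every tame function.

\end{document}
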